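\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}

\begin{document}

\title{Alignment Games with Unequal Costs\\ and Any Number of Searches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In an alignment game, a Hider and a Searcher each choose a set. The Searcher pays a cost for what she searches needlessly and a penalty for what she misses. Gerum and Lidbetter solved the discrete game in which each player chooses one location and costs equal penalties, and left larger sets open.

We give the value and optimal strategies explicitly when the Hider chooses any fixed number $k$ of locations, the Searcher chooses any fixed number $\ell$, and each location has an arbitrary positive cost and penalty. More generally, we solve the game when one player chooses a base of a matroid and the other chooses any set of a given size. If the Hider chooses a base, the Searcher has a single random ordering of the locations whose first $\ell$ terms are optimal for every $\ell$. For every other family of equal-sized hiding sets, this fails for some costs and penalties once two locations unused by the Hider are added.

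We also solve the game on the unit interval, for arbitrary constant cost and penalty rates, when one player's interval has a fixed length and the other's is unrestricted.
\end{abstract}

\section{Introduction}

An inspector who can visit only some of her sites makes two kinds of mistake. She may disturb a site where nothing is wrong, and she may pass over a site that has a fault. The two mistakes are seldom equally serious, and there is often more than one fault. She may not even know, when she draws up her plan, how many visits she will be able to afford.

\citet{GL} model the conflict between these mistakes by an {\em alignment game}. A Hider chooses a set $H$, a Searcher chooses a set $S$, and the Searcher pays $C(S\setminus H)+\Pi(H\setminus S)$. In the discrete game, each of $n$ locations has a cost $c_j$ and a penalty $\pi_j$, and these are added over sets. Their theorems on sets of prescribed size assume that $c_j=\pi_j$ for all $j$. Under this assumption they solve the game in which one player chooses $k$ locations and the other is unrestricted (their Theorems 9 and 10), and the game in which both choose one location (their Theorem 11). They leave open the game in which both choose $k>1$ locations. For unequal costs and penalties they treat one hidden object in two locations, and suggest that a general closed form may be out of reach even against an unrestricted Searcher.

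This paper removes the restrictions on both the sizes and the costs. Our main result, Theorem~\ref{thm:main}, solves the game for all positive costs and penalties when the Searcher chooses $\ell$ locations and the Hider chooses a base of a matroid. The Hider might, for instance, choose any $k$ locations, or a given number from each region, or a spanning tree of a network. For $k$ locations against $\ell$, the solution reduces to an explicit formula (Theorem~\ref{thm:kl}). The solutions for different $\ell$ fit together: the Searcher can draw one random priority list and be optimal wherever the list is cut off. Theorem~\ref{thm:converse} shows that, among families of equal-sized sets, this property characterizes matroids, provided locations unused by the Hider may be added. We also remove the assumption of equal costs from the solution of \citet[Theorem 4]{GL} on the unit interval, where a third kind of optimal strategy then appears.

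Alignment games belong to the {\em geometric games} of \citet{Ruckle}. If both players choose subintervals of fixed lengths $\alpha$ and $\beta$, and the cost and penalty rates $c$ and $\pi$ are constant, then the payoff is $\pi\alpha+c\beta-(c+\pi)|H\cap S|$. That variant is therefore equivalent to the continuous {\em number hides game}, solved by \citet{BBF}, and we do not revisit it.

The discrete game is related to {\em additive security games}. \citet{KCP} compute equilibria of these games by keeping a threshold for each player while the defender's resources grow, an idea that we also use. \citet{EB} solve the zero-sum case with sets of fixed sizes, which is our game with all $c_j=0$; see also \citet{CB}. In those models it costs nothing to protect a target that is not attacked. In the {\em matroid base game} of \citet{Sz}, studied further by \citet{BB}, a base is played against a single element. \citet{HL} solve a game between a polymatroid base and a weighted simplex, and \citet{YLB} replace the simplex by a sum of two simplices. Theorem~\ref{thm:main} allows any number of distinct elements to be played against a base. For positive weights, it includes the games of \citet{EB} and \citet{Sz}.

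General linear programming methods already solve bilinear games of this kind in polynomial time \citep[see][]{Xu}. Our contribution is the explicit solution and its structure. The tools are classical: the greedy procedure for polymatroids \citep{Edmonds,FG} and the monotonicity of minimizers of submodular functions \citep{Topkis}.

Section~\ref{sec:def} defines the game and Section~\ref{sec:interval} treats the unit interval. Section~\ref{sec:discrete}, which can be read independently of Section~\ref{sec:interval}, contains the main theorem, the formula for sets of fixed sizes and the converse. Section~\ref{sec:equal} simplifies the solutions when costs equal penalties.

\section{Game Definition}\label{sec:def}

The Hider and the Searcher have families $\mathcal H$ and $\mathcal S$ of subsets of a ground set $Q$. In the game $\Gamma(\mathcal H,\mathcal S)$ they simultaneously choose $H\in\mathcal H$ and $S\in\mathcal S$. The Hider maximizes, and the Searcher minimizes, the expectation of
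\[
P(H,S)=C(S\setminus H)+\Pi(H\setminus S).
\]
Two mixed strategies are {\em optimal} if each is a best response to the other, and their expected payoff is the {\em value}.

When $Q=[0,1]$, we take $C(A)=c|A|$ and $\Pi(A)=\pi|A|$, where $|A|$ is the length of $A$ and $c,\pi>0$.

When $Q=[n]\equiv\{1,\ldots,n\}$, we take $C(A)=c(A)$ and $\Pi(A)=\pi(A)$ for positive vectors $c$ and $\pi$. Here $u(A)\equiv\sum_{j\in A}u_j$ for any vector $u$, and we write $\|u\|$ for $u([n])$ when $u\ge0$. The family of $k$-element subsets of $[n]$ is denoted by $[n]^{(k)}$. It will be convenient to allow the more general payoff
\begin{equation}\label{eq:general}
P(H,S)=a(H)+b(S)-w(H\cap S),\qquad a,b\in\mathbb R^n,\quad w_1,\ldots,w_n>0.
\end{equation}
The alignment game is the case $a=\pi$, $b=c$, $w=c+\pi$.

The expected payoff depends only on the {\em marginals} $x_j=\Pr(j\in H)$ and $y_j=\Pr(j\in S)$:
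\[
P(x,y)=\sum_{j=1}^n(a_jx_j+b_jy_j-w_jx_jy_j).
\]
We therefore describe mixed strategies by their marginals. Any $y\in[0,1]^n$ can be realized by systematic sampling \citep{Madow}. Lay half-open intervals of lengths $y_1,\ldots,y_n$ end to end, choose $\xi$ uniformly in $[0,1)$, and select the locations whose intervals meet $\xi+\mathbb Z$. If $\|y\|$ is an integer $\ell$, exactly $\ell$ locations are selected.

For a real number $q$, let $q^+=\max\{q,0\}$ and $\langle q\rangle=\min\{q^+,1\}$.

\section{Alignment Games on the Unit Interval}\label{sec:interval}

Suppose one player must choose a subinterval of $[0,1]$ of length $\alpha\in(0,1]$, while the other may choose any subinterval, including the empty one. Let $M=\lfloor1/\alpha\rfloor$ and $\delta=1-M\alpha$. Divide $[0,1]$ into the consecutive cells $A_0,B_1,A_1,\ldots,B_M,A_M$, where
\[
A_i=[i\alpha,\ i\alpha+\delta],\qquad B_i=[(i-1)\alpha+\delta,\ i\alpha].
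\]
This pattern has period $\alpha$. Hence every subinterval of length $\alpha$ meets the $A$-cells in total length $\delta$ and the $B$-cells in total length $\alpha-\delta$.

We first define strategies for the player whose length is fixed. For $M\ge2$ and $0\le q\le1/M$, let $p_1,\ldots,p_M$ be the arithmetic progression with $p_1=q$ and $p_M=1/M-q$. The strategy $\mu_q$ chooses $A_{i-1}\cup B_i$ with probability $p_i$ and $B_i\cup A_i$ with probability $1/M-p_i$, for $i=1,\ldots,M$. Ignoring endpoints of cells, the probability that a point is covered is
\begin{equation}\label{eq:cover}
f=\begin{cases}
1/M&\text{on }B_1,\ldots,B_M,\\
q&\text{on }A_0\text{ and }A_M,\\
1/M-p_i+p_{i+1}=(1-2q)/(M-1)&\text{on }A_i,\ 0<i<M.
\end{cases}
\end{equation}
Write $\mu$ for $\mu_{1/(M+1)}$. If $M=1$, let $\mu$ choose $[0,\alpha]$ and $[1-\alpha,1]$ with equal probability. For every $M$, the strategy $\mu$ has $f=1/(M+1)$ on all the $A$-cells and $f=1/M$ on all the $B$-cells. Linearly varying weights of this kind are familiar from the game with two fixed lengths \citep{Ruckle,BBF}. Here we also need the freedom to choose $q$.

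\begin{theorem}\label{thm:interval}
Consider the alignment game on the unit interval with any constant rates $c,\pi>0$.
\begin{enumerate}[(i)]
\item If the Hider's length is $\alpha$ and the Searcher's is unrestricted, the value is
\[
\min\left\{\pi\alpha,\quad c(1-\alpha),\quad \pi\alpha+(\alpha-\delta)\Big(c-\frac{c+\pi}{M}\Big)\right\}.
\]
According to which term is least, it is optimal for the Searcher to choose $\emptyset$, $[0,1]$, or a uniformly random $B$-cell. With $\theta=c/(c+\pi)$, it is optimal for the Hider to use $\mu_\theta$ if $M\ge2$ and $1/(M+1)<\theta<1/M$, and to use $\mu$ otherwise.
\item If the Searcher's length is $\alpha$ and the Hider's is unrestricted, the value is
\[
\max\left\{c\alpha,\quad \pi(1-\alpha),\quad c\alpha+\delta\Big(\pi-\frac{c+\pi}{M+1}\Big)\right\}.
\]
According to which term is greatest, it is optimal for the Hider to choose $\emptyset$, $[0,1]$, or a uniformly random $A$-cell. The strategy $\mu$ is optimal for the Searcher.
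\end{enumerate}
\end{theorem}

\begin{proof}
In each part, periodicity shows that the three strategies of the unrestricted player give the three displayed payoffs against every interval of length $\alpha$. It therefore suffices to show that one of the three is a best response to the strategy proposed for the other player.

For part (i), the expected payoff of an interval $S$ is
\[
\pi\alpha-(c+\pi)\int_S(f-\theta),
\]
so the Searcher maximizes the integral. Against $\mu$, the whole interval is a best response if $\theta\le1/(M+1)$, and the empty set is a best response if $\theta\ge1/M$. If $M=1$ and $\theta>1/2$, then $f-\theta$ is positive exactly on $B_1$, which is a best response.

In the remaining case the Hider uses $\mu_\theta$. By~\eqref{eq:cover}, the function $f-\theta$ is a positive constant on the $B$-cells, zero on $A_0$ and $A_M$, and a negative constant on the other $A$-cells. So some best response begins and ends with a complete $B$-cell. The integral over such an interval is an affine function of the number $h$ of $B$-cells it contains, and does not depend on its position. It is therefore greatest at $h=1$ or $h=M$. In the first case every $B$-cell is a best response. In the second, $[0,1]$ is a best response, because $A_0$ and $A_M$ contribute nothing.

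For part (ii), put $\theta'=\pi/(c+\pi)$. The expected payoff of $H$ against $\mu$ is $c\alpha+(c+\pi)\int_H(\theta'-f)$. The empty set is a best response if $\theta'\le1/(M+1)$, and $[0,1]$ is one if $\theta'\ge1/M$. Otherwise $\theta'-f$ is a positive constant on the $A$-cells and a negative constant on the $B$-cells. Some best response then begins and ends with a complete $A$-cell, and the integral is affine in the number of $A$-cells. Hence either every $A$-cell is a best response or $[0,1]$ is.
\end{proof}

When $c=\pi$, the first two terms suffice, as shown by \citet{GL}. In general they do not. For example, if $\alpha=0.4$, $c=2$ and $\pi=3$ in part (i), then searching nothing and searching everything both cost $1.2$. The value is $1.1$, which the Searcher attains by choosing $[0.2,0.4]$ or $[0.6,0.8]$ with equal probability.

\section{Discrete Alignment Games}\label{sec:discrete}

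Let $r$ be an integer-valued, non-decreasing function on $2^{[n]}$ with $r(\emptyset)=0$. Suppose $r$ is {\em submodular}, meaning that $r(A\cup B)+r(A\cap B)\le r(A)+r(B)$ for all $A$ and $B$. We interpret $r(A)$ as a limit on the number of objects hidden in $A$. Put $k=r([n])$ and
\[
\mathcal B(r)=\{H\in[n]^{(k)}:|H\cap A|\le r(A)\text{ for all }A\subseteq[n]\},
\]
and assume that this family is non-empty. The families obtained in this way are exactly the families of bases of matroids. Taking $r(A)=k$ for all non-empty $A$ gives $[n]^{(k)}$.

Let $\mathcal P(r)=\{x\ge0:x(A)\le r(A)\text{ for all }A\}$. By \citet{Edmonds}, the marginals of mixed strategies on $\mathcal B(r)$ are exactly the vectors $x\in\mathcal P(r)\cap[0,1]^n$ with $\|x\|=k$. A set $A$ is {\em tight} for $x\in\mathcal P(r)$ if $x(A)=r(A)$. For a vector $u\ge0$, define
\begin{equation}\label{eq:R}
R(u)=\min_{A\subseteq[n]}\{r(A)+u(A^c)\}.
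\end{equation}
The minimizers of a submodular function are closed under union. So there is a largest minimizer $T(u)$ in~\eqref{eq:R}, and each $x\in\mathcal P(r)$ has a largest tight set. The following lemma is standard, and we include its short proof.

\begin{lemma}\label{lem:tight}
\begin{enumerate}[(i)]
\item If $u\le u'$, then $T(u)\subseteq T(u')$.
\item Suppose $x\in\mathcal P(r)$, $x\le u$, and every $j$ with $x_j<u_j$ lies in a tight set. Then $\|x\|=R(u)$, and $T(u)$ is the largest tight set for $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part (i), write $T=T(u)$ and $T'=T(u')$. Since $r$ is submodular and $T$ is a minimizer for $u$,
\[
r(T\cup T')-r(T')\le r(T)-r(T\cap T')\le u(T\setminus T')\le u'(T\setminus T').
\]
Thus $T\cup T'$ is a minimizer for $u'$, and $T\subseteq T'$.

For part (ii), we have $\|x\|=x(A)+x(A^c)\le r(A)+u(A^c)$ for every $A$. Equality holds for the largest tight set, and can hold only for tight sets.
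\end{proof}

\subsection{Unrestricted Number of Searches}

We begin with an auxiliary game $\Gamma_t$, for $t\in\mathbb R$. The Hider chooses from $\mathcal B(r)$. The Searcher chooses any set, and receives a subsidy $t$ for each location she searches. The payoff is thus $P(x,y)-t\|y\|$. When $t=0$, this is the game $\Gamma(\mathcal B(r),2^{[n]})$.

Give each location $j$ two {\em stages}: a lower stage with rate $a_j$ and an upper stage with rate $a_j-w_j$. In the alignment game these rates are $\pi_j$ and $-c_j$. Number the $2n$ stages so that their rates satisfy
\[
\sigma_1\ge\sigma_2\ge\cdots\ge\sigma_{2n},
\]
breaking ties in a way that does not depend on $t$. Let $\lo(j)<\up(j)$ be the numbers of the two stages of $j$. For $i=0,\ldots,2n$, define
\begin{equation}\label{eq:u}
z_j(t)=\Big\langle\frac{b_j-t}{w_j}\Big\rangle,\qquad
u^i_j(t)=\begin{cases}
0&\text{if }i<\lo(j),\\
z_j(t)&\text{if }\lo(j)\le i<\up(j),\\
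1&\text{if }i\ge\up(j),
\end{cases}
\end{equation}
and write $R_i(t)=R(u^i(t))$ and $T_i(t)=T(u^i(t))$. The sets $T_i(t)$ increase with $i$, by Lemma~\ref{lem:tight}(i). Since $\mathcal B(r)$ is non-empty, $R_{2n}(t)=k$ and $T_{2n}(t)=[n]$.

\medskip\noindent\textbf{The Hider's strategy.} Start from $x=0$ and take the stages in order. At stage $i$, belonging to location $j$, raise $x_j$ as far as possible subject to $x\in\mathcal P(r)$ and $x_j\le u^i_j(t)$. Call the final vector $x(t)$.

Tight sets remain tight during this process, so Lemma~\ref{lem:tight}(ii) applies after each stage. After stage $i$, the coordinates sum to $R_i(t)$ and the largest tight set is $T_i(t)$. In particular, $x(t)$ is a Hider strategy.

\medskip\noindent\textbf{The Searcher's strategy.} Let $m_j(t)$ be the least $i\ge1$ with $j\in T_i(t)$, and let $s_j(t)=\sigma_{m_j(t)}$. Define
\begin{equation}\label{eq:eta}
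\eta_j(s,t)=\begin{cases}
0&\text{if }t\le b_j-w_j,\\
\langle(a_j-s)/w_j\rangle&\text{if }b_j-w_j<t\le b_j,\\
1&\text{if }t>b_j,
\end{cases}
\qquad y_j(t)=\eta_j(s_j(t),t).
\end{equation}

\begin{proposition}\label{prop:free}
The strategies $x(t)$ and $y(t)$ are optimal in $\Gamma_t$. The value of $\Gamma_t$ is
\begin{equation}\label{eq:v}
v(t)=\sum_{i=1}^{2n}\sigma_i\big(R_i(t)-R_{i-1}(t)\big)-\sum_{j=1}^n(t-b_j)^+.
\end{equation}
\end{proposition}

\begin{proof}
We drop $t$ from the notation. Two observations about a stage $i$ belonging to $j$ will be used repeatedly. If $m_j<i$, then $j$ is already in a tight set, so the stage leaves $x_j$ unchanged. If $m_j>i$, then $j$ is in no tight set after the stage, so the stage brings $x_j$ up to $u^i_j$.

We first show that $y$ is a best response to $x$. The coefficient of $y_j$ in the payoff is $b_j-t-w_jx_j$. If $t\le b_j-w_j$, it is non-negative and $y_j=0$. If $t>b_j$, it is negative and $y_j=1$. Otherwise it equals $w_j(z_j-x_j)$. If $x_j<z_j$, then $m_j\le\lo(j)$, so $s_j\ge a_j$ and $y_j=0$. If $x_j>z_j$, then $m_j\ge\up(j)$, so $s_j\le a_j-w_j$ and $y_j=1$. In all cases $y_j$ minimizes its term of the payoff.

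We next show that $x$ is a best response to $y$. The coefficient of $x_j$ is $g_j\equiv a_j-w_jy_j$. We claim that
\begin{equation}\label{eq:slack}
g_j>s_j\ \Longrightarrow\ x_j=1,\qquad g_j<s_j\ \Longrightarrow\ x_j=0.
\end{equation}
Suppose $g_j>s_j$, that is, $y_j<(a_j-s_j)/w_j$. By~\eqref{eq:eta}, there are two possibilities. Either $s_j<a_j-w_j$, so that $m_j>\up(j)$; or $t\le b_j-w_j$ and $s_j<a_j$, so that $z_j=1$ and $m_j>\lo(j)$. Both give $x_j=1$. Now suppose $g_j<s_j$. Either $s_j>a_j$, so that $m_j<\lo(j)$; or $t>b_j$ and $s_j>a_j-w_j$, so that $z_j=0$ and $m_j<\up(j)$. Both give $x_j=0$, and the claim follows.

Since $T_i=\{j:m_j\le i\}$, any Hider strategy $x'$ satisfies
\[
\sum_jg_jx'_j=\sum_j(g_j-s_j)x'_j+\sum_{i=1}^{2n-1}(\sigma_i-\sigma_{i+1})\,x'(T_i)+\sigma_{2n}k.
\]
The choice $x'=x$ maximizes the first sum on the right by~\eqref{eq:slack}. It maximizes the second because every $T_i$ is tight for $x$. So $x$ is a best response.

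Finally, since $y$ is a best response to $x$, the value is
\[
\sum_j\big(a_jx_j-(w_jx_j-b_j+t)^+\big)=\sum_j\big(a_jx_j-w_j(x_j-z_j)^+\big)-\sum_j(t-b_j)^+.
\]
The lower stage of $j$ adds $\min\{x_j,z_j\}$ to its coordinate and the upper stage adds $(x_j-z_j)^+$. So the first sum on the right is the sum, over all stages, of the rate times the amount added. Stage $i$ adds $R_i-R_{i-1}$, which gives~\eqref{eq:v}.
\end{proof}

One would expect a larger subsidy to increase the total amount of searching. The key to the next subsection is that the probability of a search does not fall at any single location.

\begin{lemma}\label{lem:monotone}
Each $y_j(t)$ is a non-decreasing, left-continuous function of $t$ taking finitely many values. It equals $0$ for $t\le b_j-w_j$ and $1$ for $t>b_j$.
\end{lemma}

\begin{proof}
The vector $u^i(t)$ is continuous and non-increasing in $t$. By Lemma~\ref{lem:tight}(i), the set $T_i(t)$ shrinks as $t$ grows, so it changes at most $n$ times. For $t'$ slightly less than $t$, the set $T_i(t')$ is a fixed superset of $T_i(t)$. By continuity it is also a minimizer at $t$, so it equals $T_i(t)$. Hence $s_j(t)$ is a non-increasing, left-continuous step function. The lemma now follows from~\eqref{eq:eta}, as $\eta_j(s,t)$ is non-increasing in $s$ and is a non-decreasing, left-continuous step function of $t$.
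\end{proof}

\subsection{Fixed Number of Searches}

Now suppose the Searcher must choose exactly $\ell$ locations, where $1\le\ell\le n$. By Lemma~\ref{lem:monotone}, we may define
\[
t_\ell=\max\{t:\|y(t)\|<\ell\}.
\]
Writing $y(t+)$ for the limit from the right, we have $\|y(t_\ell)\|<\ell\le\|y(t_\ell+)\|$. Let $y^\ell$ be the convex combination of $y(t_\ell)$ and $y(t_\ell+)$ whose coordinates sum to $\ell$.

Given a Hider family $\mathcal H$, we call a random ordering of the locations {\em universal} if, for every $\ell$, choosing its first $\ell$ terms is optimal for the Searcher in the game with $\ell$ searches.

\begin{theorem}\label{thm:main}
Let the Hider's family be the family $\mathcal B(r)$ of bases of a matroid. Let the costs and penalties be any positive vectors or, more generally, let the payoff be given by~\eqref{eq:general}.
\begin{enumerate}[(i)]
\item For $\ell=1,\ldots,n$, the strategies $x(t_\ell)$ and $y^\ell$ are optimal in $\Gamma(\mathcal B(r),[n]^{(\ell)})$. The value is
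\[
V_\ell=\ell t_\ell+v(t_\ell)=\max_{t\in\mathbb R}\,\{\ell t+v(t)\}.
\]
\item The Searcher has a universal ordering.
\item Given an oracle for $r$, the values and marginals in (i) and the distribution of the ordering in (ii) can be computed in strongly polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
For part (i), Proposition~\ref{prop:free} gives $P(x(t),S)\ge\ell t+v(t)$ for every $t$ and every $S\in[n]^{(\ell)}$. Thus $x(t)$ guarantees the Hider $\ell t+v(t)$.

The vector $y(t_\ell+)$ equals $y(t)$ for all $t$ slightly greater than $t_\ell$, and so is optimal in $\Gamma_t$ for those $t$. The payoff and the value are continuous in $t$, so it is optimal in $\Gamma_{t_\ell}$ as well. Since $y(t_\ell)$ is also optimal there, so is the convex combination $y^\ell$. Hence $P(H,y^\ell)\le\ell t_\ell+v(t_\ell)$ for all $H\in\mathcal B(r)$, which matches the Hider's guarantee at $t=t_\ell$.

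For part (ii), put $y^0=0$. We claim that
\[
y^0\le y^1\le\cdots\le y^n=(1,\ldots,1).
\]
If $t_\ell<t_{\ell+1}$, then Lemma~\ref{lem:monotone} gives $y^\ell\le y(t_\ell+)\le y(t_{\ell+1})\le y^{\ell+1}$. If $t_\ell=t_{\ell+1}$, then both vectors lie on one segment along which all coordinates are non-decreasing, and again $y^\ell\le y^{\ell+1}$.

It follows that the $n\times n$ matrix with entries $y^\ell_j-y^{\ell-1}_j$ is non-negative, and all its row and column sums are $1$. By the Birkhoff--von Neumann theorem, it is a convex combination of permutation matrices. So there is a random ordering that places $j$ in position $\ell$ with probability $y^\ell_j-y^{\ell-1}_j$. Its first $\ell$ terms have marginals $y^\ell$.

For part (iii), fix $i$. The numbers $b_j$ and $b_j-w_j$ divide the line into at most $2n+1$ intervals on which $u^i(t)$ is affine, and it is constant on the two unbounded ones. On each interval, $R_i(t)$ is a minimum of affine functions. As $T_i(t)$ changes at most $n$ times, $R_i$ has $O(n)$ linear pieces altogether. The method of \citet{ES} finds the pieces of a minimum of affine functions on a bounded interval, using a number of evaluations linear in the number of pieces, where an evaluation returns a minimizing function at a given point. One further evaluation inside each piece gives $T_i$, which is constant there.

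Each evaluation asks for the largest minimizer of a submodular function, which can be found in strongly polynomial time \citep[Chapter 45]{Schrijver}. Thus $O(n^2)$ evaluations determine all the functions $R_i$ and $T_i$, and these determine $x(t)$, $y(t)$ and $v(t)$. The decomposition in part (ii) requires at most $n^2$ bipartite matchings.
\end{proof}

The ordering in part (ii) guarantees $V_\ell$ even against a Hider who knows $\ell$. So the Searcher loses nothing by drawing up her list before she learns her budget.

The constraints on the two players may also be exchanged.

\begin{corollary}\label{cor:reverse}
Let $0\le h<n$. The game $\Gamma([n]^{(h)},\mathcal B(r))$ with payoff~\eqref{eq:general} has value $a([n])-V'_{n-h}$, where $V'_{n-h}$ is the value in Theorem~\ref{thm:main} with $(a,b,w)$ replaced by $(w-b,a,w)$. For these data, $x(t_{n-h})$ is optimal for the Searcher, and the marginals $1-y^{n-h}_j$ are optimal for the Hider. The Hider has a random ordering whose first $h$ terms are optimal for every $h$.
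\end{corollary}

\begin{proof}
We have $P(H,S)=a([n])-\big((w-b)(S)+a(H^c)-w(S\cap H^c)\big)$. The Searcher maximizes the expression in parentheses by choosing a base, and the Hider minimizes it by choosing the set $H^c$ of size $n-h$. Apply Theorem~\ref{thm:main}, and reverse the ordering that it provides.
\end{proof}

\subsection{Fixed Number of Hiding Locations}

We now return to the alignment payoff and take $\mathcal H=[n]^{(k)}$, where $1\le k\le n$. The rates $\sigma_1\ge\cdots\ge\sigma_{2n}$ are the numbers $\pi_j$ and $-c_j$, and
\[
z_j(t)=\Big\langle\frac{c_j-t}{c_j+\pi_j}\Big\rangle,\qquad
\eta_j(s,t)=\begin{cases}
0&\text{if }t\le-\pi_j,\\
\langle(\pi_j-s)/(c_j+\pi_j)\rangle&\text{if }-\pi_j<t\le c_j,\\
1&\text{if }t>c_j.
\end{cases}
\]
Take $r(A)=k$ for all non-empty $A$, and write $U_i(t)=\|u^i(t)\|$. Then $R_i(t)=\min\{k,U_i(t)\}$. The set $T_i(t)$ is $[n]$ if $U_i(t)\ge k$ and is empty otherwise. So all the locations share one threshold:
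\begin{equation}\label{eq:common}
y(t)=\eta(\sigma_{m(t)},t),\qquad\text{where }m(t)=\min\{i:U_i(t)\ge k\}.
\end{equation}

Setting $t=0$ gives a closed form against an unrestricted Searcher.

\begin{corollary}\label{cor:k}
Consider $\Gamma([n]^{(k)},2^{[n]})$ with any positive costs and penalties, labeled so that $\pi_1\ge\cdots\ge\pi_n$. Suppose $1\le k\le\sum_jc_j/(c_j+\pi_j)$, and let $M$ be least such that $\sum_{j\le M}c_j/(c_j+\pi_j)\ge k$. Then the marginals
\[
x_j=\frac{c_j}{c_j+\pi_j},\qquad y_j=\frac{\pi_j-\pi_M}{c_j+\pi_j}\qquad(j<M),\qquad x_M=k-\sum_{j<M}x_j,
\]
with all others zero, are optimal. The value is
\[
k\pi_M+\sum_{j<M}\frac{c_j(\pi_j-\pi_M)}{c_j+\pi_j}.
\]
If $\sum_jc_j/(c_j+\pi_j)<k<n$, the solution is obtained by applying this result to $n-k$, with $c$ and $\pi$ exchanged, and taking complements of both players' sets.
\end{corollary}

\begin{proof}
The first case is Proposition~\ref{prop:free} with $m(0)=M$. For the second, complementing both sets and exchanging $c$ with $\pi$ preserves the payoff, and $n-k<\sum_j\pi_j/(c_j+\pi_j)$.
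\end{proof}

Next suppose the Searcher must choose $\ell$ locations. For $i=1,\ldots,2n$, define
\[
\tau_i=\sup\{t:U_i(t)\ge k\},\qquad \gamma_i=\max\{t:\|\eta(\sigma_i,t)\|<\ell\},
\]
where $\sup\emptyset=-\infty$. Note that $\tau_{2n}=+\infty$. Each $\gamma_i$ is one of the numbers $c_j$ or $-\pi_j$. The function $U_i$ is affine between consecutive such numbers, so each finite $\tau_i$ is the root of one linear equation.

\begin{theorem}\label{thm:kl}
Consider $\Gamma([n]^{(k)},[n]^{(\ell)})$ with $1\le k,\ell\le n$ and any positive costs and penalties. Let
\[
t^*=\max_{1\le i\le2n}\min\{\tau_i,\gamma_i\},\qquad M=\min\{i:\tau_i\ge t^*\},\qquad M'=\min\{i:\tau_i>t^*\}.
\]
It is optimal for the Hider to use the marginals $u^{M-1}(t^*)$, with $k-U_{M-1}(t^*)$ added at the location to which stage $M$ belongs. It is optimal for the Searcher to use the convex combination of $\eta(\sigma_M,t^*)$ and $\eta(\sigma_{M'},t^*+)$ whose coordinates sum to $\ell$. With $z_j=z_j(t^*)$, the value is
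\[
k\sigma_M+\ell t^*+\sum_{j=1}^n\Big(z_j(\pi_j-\sigma_M)^++(1-z_j)(-c_j-\sigma_M)^+-(t^*-c_j)^+\Big).
\]
\end{theorem}

\begin{proof}
Since $U_i$ is continuous and non-increasing, $i\ge m(t)$ if and only if $t\le\tau_i$. Also, $\|\eta(\sigma_i,t)\|$ is non-decreasing in $i$, and is less than $\ell$ if and only if $t\le\gamma_i$. By~\eqref{eq:common}, it follows that
\begin{equation}\label{eq:criterion}
\|y(t)\|<\ell\quad\Longleftrightarrow\quad t\le\min\{\tau_i,\gamma_i\}\text{ for some }i,
\end{equation}
and in that case one may take $i=m(t)$. Hence $t_\ell=t^*$. We have $m(t^*)=M$, and $m(t)=M'$ for $t$ slightly greater than $t^*$. So the stated strategies are those of Theorem~\ref{thm:main}.

For the value, the first sum in~\eqref{eq:v} at $t=t^*$ equals
\[
k\sigma_M+\sum_{i<M}(\sigma_i-\sigma_M)(U_i-U_{i-1})=k\sigma_M+\sum_{i=1}^{2n}(\sigma_i-\sigma_M)^+(U_i-U_{i-1}).
\]
The difference $U_i-U_{i-1}$ is $z_j$ at the lower stage of $j$ and $1-z_j$ at its upper stage.
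\end{proof}

To illustrate, take $c=(4,3,2,1)$, $\pi=(1,1,2,3)$ and $k=\ell=2$. Then $\tau_4=6/19$ and $\gamma_4=2$, while $\tau_i<0$ for $i\le3$ and $\gamma_i\le-1$ for $i\ge5$. So $t^*=6/19$, $M=4$ and $M'=5$. The optimal marginals are $x=(56,51,32,13)/76$ and $y=(20,25,44,63)/76$, and the value is $129/38$.

\subsection{Hiding Sets That Are Not Bases of a Matroid}

The matroid hypothesis in Theorem~\ref{thm:main}(ii) is necessary in the following sense. Note that adding locations that the Hider never uses does not affect whether his sets are the bases of a matroid.

\begin{theorem}\label{thm:converse}
Let $\mathcal H\subseteq[n]^{(k)}$ be non-empty, and regard it as a family of subsets of $[n+2]$. The Searcher has a universal ordering of $[n+2]$ for all positive costs and penalties if and only if $\mathcal H$ is the family of bases of a matroid.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(ii). For necessity we use the theorem of \citet{GGMS}: a non-empty family of $k$-sets consists of the bases of a matroid if and only if every edge of the convex hull of its incidence vectors joins sets $H,H'$ with $|H\setminus H'|=1$.

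Suppose $\mathcal H$ is not such a family. After relabeling, there are $H,H'\in\mathcal H$ with $1,2\in H\setminus H'$, and a vector $p\in\mathbb R^n$ such that $H$ and $H'$ are exactly the maximizers of $p(\cdot)$ on $\mathcal H$. All the sets have the same size, so by shifting and scaling we may assume $-1<p_j<0$ for all $j$. Put
\[
(c_1,\pi_1)=(3,1),\qquad(c_2,\pi_2)=(4,2),\qquad(c_j,\pi_j)=(-p_j,1)\quad(3\le j\le n).
\]

First consider the game on $[n]$ in which the Searcher is unrestricted and receives a subsidy $t$. Let $Y(t)$ be her set of optimal marginals. Let $x^\circ$ choose $H$ and $H'$ with equal probability, and let $y^\circ_j=(\pi_j-p_j)/(c_j+\pi_j)$. Then $0<y^\circ_1,y^\circ_2<1$, and $y^\circ_j=1$ for $j\ge3$. Against $y^\circ$, the coefficient of $x_j$ is $p_j$, so $x^\circ$ is a best response. Against $x^\circ$ at $t=1$, the coefficient $c_j-1-(c_j+\pi_j)x^\circ_j$ of $y_j$ is zero for $j=1,2$ and negative for $j\ge3$. So $x^\circ$ and $y^\circ$ are optimal at $t=1$.

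Consequently, $y\in[0,1]^n$ belongs to $Y(1)$ if and only if $y_j=1$ for $j\ge3$ and both $H$ and $H'$ are best responses to $y$. This forces $4y_1+6y_2=4y_1^\circ+6y_2^\circ$. Conversely, all points near $y^\circ$ that satisfy these equations belong to $Y(1)$. So $Y(1)$ is a segment of positive length parallel to $(3,-2,0,\ldots,0)$. Its endpoints $y'$ and $y''$ may be named so that
\[
\|y'\|<\|y''\|\qquad\text{and}\qquad y'_2>y''_2.
\]

The set $Y(t)$ is found by minimizing $\lambda-t\|y\|$ subject to $y\in[0,1]^n$ and $\lambda\ge P(G,y)$ for all $G\in\mathcal H$. This linear program has finitely many vertices, which do not depend on $t$. Hence, for small $\varepsilon\in(0,1)$, we have $Y(1\pm\varepsilon)\subseteq Y(1)$. It follows that $Y(1-\varepsilon)=\{y'\}$ and $Y(1+\varepsilon)=\{y''\}$.

Now give locations $n+1$ and $n+2$ the costs $1-\varepsilon$ and $1+\varepsilon$, and any positive penalties. On $[n+2]$, the optimal marginals for the subsidy $1-\varepsilon$ are $(y',\xi,0)$, and those for the subsidy $1+\varepsilon$ are $(y'',1,\xi)$, where $\xi$ ranges over $[0,1]$. The first set contains a vector with sum $\ell'=\lceil\|y'\|\rceil$, and the second contains one with sum $\ell''=\lceil\|y''\|\rceil+1>\ell'$.

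If some vector that is optimal for a subsidy has sum $\ell$, then every vector that is optimal for $\ell$ searches is optimal for that subsidy. So location $2$ must be searched with probability $y'_2$ when there are $\ell'$ searches, and with the smaller probability $y''_2$ when there are $\ell''$. No random ordering can do both.
\end{proof}

\section{The Case of Equal Costs and Penalties}\label{sec:equal}

In this section $c_j=\pi_j$ for all $j$, and $c_1\ge\cdots\ge c_n$. The payoff is the weighted distance $c(H\triangle S)$.

\subsection{An Unrestricted Searcher}

Against an unrestricted Searcher, the value is half the diameter of the Hider's family.

\begin{corollary}\label{cor:diam}
With equal costs and penalties, the value of $\Gamma(\mathcal B(r),2^{[n]})$ is
\[
\tfrac12\max\{c(H\triangle H'):H,H'\in\mathcal B(r)\}.
\]
It is optimal for the Hider to choose each member of a maximizing pair with probability $1/2$.
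\end{corollary}

\begin{proof}
By the triangle inequality, an equal mixture of $H$ and $H'$ guarantees $c(H\triangle H')/2$. It remains to show that some pair attains the value. Since $z_j(0)=1/2$, each $2R_i(0)$ is an integer, so $2x(0)$ is integral. An integer vector in twice the base polytope of a matroid is the sum of the incidence vectors of two bases \citep[Chapter 42]{Schrijver}. So $x(0)$ is an equal mixture of two bases $H$ and $H'$. This strategy is optimal, and the response $S=H$ holds it to $c(H\triangle H')/2$.
\end{proof}

For $\mathcal B(r)=[n]^{(k)}$ with $k\le n/2$, the diameter is $c([2k])$. This recovers the value in \citet[Theorem 9]{GL}.

\subsection{Both Numbers Fixed}

Suppose $1\le k\le\ell\le n/2$. Complementing both sets preserves the payoff, so this covers all the games with $1\le k=\ell<n$. Define
\[
L_i=\sum_{j=1}^i\frac1{c_j},\qquad e_i=\frac{i-c_iL_i}2=\sum_{j=1}^i\Big(\frac12-\frac{c_i}{2c_j}\Big),\qquad q_i=\lceil\ell-e_i\rceil.
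\]
The numbers $e_i$ are non-negative and non-decreasing, and $e_{2k}<k$. Let $N\ge2k$ be the largest $i\le n$ with $e_i<k$. Then $1\le q_i\le\ell$ for $i\le N$.

\begin{corollary}\label{cor:equal}
With equal costs and penalties and $1\le k\le\ell\le n/2$, the threshold in Theorem~\ref{thm:kl} is
\[
t^*=\max_{2k\le i\le N}\min\Big\{\frac{i-2k}{L_i},\ c_{n+1-q_i}\Big\},
\]
and $M$ is the least $i\ge2k$ with $(i-2k)/L_i\ge t^*$. It is optimal for the Hider to use $x_j=1/2-t^*/(2c_j)$ for $j<M$, with the remainder of $k$ at location $M$. The value is
\[
kc_M+\ell t^*+\sum_{j<M}\frac{(c_j-c_M)(c_j-t^*)}{2c_j}-\sum_{j=1}^n(t^*-c_j)^+.
\]
\end{corollary}

\begin{proof}
For $i\le n$, take stage $i$ to be the lower stage of location $i$. Then $\sigma_i=c_i$, and $U_i(t)=(i-tL_i)/2$ for $0\le t\le c_i$. In particular, $U_i(0)=i/2$ and $U_i(c_i)=e_i$. So $\tau_i<0$ for $i<2k$, and $\tau_i=(i-2k)/L_i\in[0,c_i)$ for $2k\le i\le N$.

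If $N<n$, then $U_N(c_{N+1})=e_{N+1}\ge k$, so $c_{N+1}\le\tau_N$. Thus, whether or not $N<n$, every $t>\tau_N$ satisfies $U_n(t)=U_N(t)<k$. For such $t$ we have $\sigma_{m(t)}<0$, so every $y_j(t)$ exceeds $1/2$ and $\|y(t)\|>\ell$.

If $0\le t\le\tau_N$, then $2k\le m(t)\le N$. For $2k\le i\le N$ and $0\le t\le\tau_i$,
\[
\|\eta(c_i,t)\|=e_i+|\{j:c_j<t\}|.
\]
This is less than $\ell$ exactly when fewer than $q_i$ costs lie below $t$, that is, when $t\le c_{n+1-q_i}$. The condition holds at $t=0$ and $i=2k$, so $t^*\ge0$. The formula for $t^*$ now follows from~\eqref{eq:criterion}, and the other statements follow by substitution in Theorem~\ref{thm:kl}.
\end{proof}

When $k=\ell=1$, every $q_i$ with $i\le N$ equals $1$, so $t^*=\min\{(N-2)/L_N,\ c_n\}$. This is $(n-2)/L_n$ if $N=n$ and $c_n$ otherwise, and these two alternatives give the two expressions for the value in \citet[Theorem 11]{GL}.

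\section{Conclusions}

Discrete alignment games with sets of prescribed sizes can be solved explicitly for all positive costs and penalties. The Hider fills the locations greedily, up to levels at which a subsidized Searcher is indifferent. The Searcher's probabilities rise with the subsidy, and this allows one random ordering to serve for every budget. Table~\ref{tab:summary} compares our results with those of \citet{GL}.

\begin{table}[ht]
\centering\small
\caption{Summary of results. Except where indicated, those in the last column hold for all positive costs and penalties, with constant rates on the interval.}
\label{tab:summary}
\begin{tabular}{p{5.6cm}p{4.3cm}p{4.9cm}}
\toprule
\textbf{Hider against Searcher}&\textbf{Gerum and Lidbetter}&\textbf{This paper}\\
\midrule
Fixed length against any length, or the reverse&$c=\pi$&Theorem~\ref{thm:interval}\\
$k$ locations against any set&$c=\pi$, or $n=2$ and $k=1$&Corollary~\ref{cor:k}\\
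$k$ locations against $\ell$ locations&$c=\pi$ and $k=\ell=1$&Theorem~\ref{thm:kl}\\
Matroid base against any set&Not considered in general&Proposition~\ref{prop:free}; Corollary~\ref{cor:diam} if $c=\pi$\\
Matroid base against $\ell$ locations, or the reverse&Not considered in general&Theorem~\ref{thm:main}, Corollary~\ref{cor:reverse}\\
\bottomrule
\end{tabular}
\end{table}

Our method relies on one player's constraint being a single count, so that one subsidy can enforce it. It does not solve the game in which both players choose bases of general matroids. On the unit interval, we have not treated costs that vary with position, or lengths confined to a range.

\end{document}
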